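\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}

\title{Which Solutions Can Adaptive Gradient Methods\\ Be Tuned to Find?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilson et al.\ showed that if $X\sign(X^Ty)$ is proportional to $y$, then AdaGrad, RMSProp, and Adam can find only one solution of $Xw=y$, whatever their step sizes. We determine, for every $X$ and $y$, exactly which least-squares solutions these methods can find when only the step-size schedule is tuned. The answer is the same for all three: the solutions that lie in an explicit subspace of tied weights, computed by a form of color refinement. For almost every $X$ and every $y$, this gives a dichotomy. Either the condition of Wilson et al.\ holds, or \emph{every} interpolating solution is the limit of the method under some schedule. In the second case, RMSProp and Adam can do this with arbitrarily small steps. We extend the small-step result to the zero-loss manifolds of analytic models, including sigmoid networks with one hidden layer.
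\end{abstract}

\section{Introduction}

On an overparameterized least-squares problem, the step sizes of gradient descent have no influence on which solution it selects. Started at zero, it can only find the solution of least Euclidean norm. Wilson et al.~\cite{Wilson} discovered a similar rigidity in adaptive methods. If
\begin{equation}\label{eq:cond}
X\sign(X^Ty)=cy\qquad\text{for some scalar }c,
\end{equation}
then AdaGrad, RMSProp, and Adam never leave the line spanned by $\sign(X^Ty)$. Their well-known example of poor generalization is built to satisfy~\eqref{eq:cond}, so no choice of step sizes can repair it. Their experiments, by contrast, compare methods after tuning the step-size schedule. This suggests a question. \emph{When \eqref{eq:cond} fails, which solutions can tuning find?}

A schedule supplies one positive number per iteration, shared by all coordinates. One might therefore expect it to move the solution within some limited region, perhaps one of small $\ell_\infty$ norm. We show that there is only one restriction. If two coordinates of the gradient always stay in a fixed ratio, then the two weights stay equal up to sign. Every solution that respects these ties is the exact limit of each method under some schedule. Condition~\eqref{eq:cond} is the extreme case in which all the weights are tied.

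We draw three conclusions. First, for almost every $X$, the lemma of Wilson et al.\ has a strong converse: unless~\eqref{eq:cond} holds, all solutions can be reached. Second, whenever the selected solution does not depend on the schedule, it has minimum $\ell_\infty$ norm. Third, if one feature is added to each negative point in their example, then the schedule alone can make the test error either $0$ or $1$. We also show that, for generic data, RMSProp and Adam need no large steps for this, and can be steered in the same way on nonlinear models.

\section{Background}

Let $X\in\R^{n\times d}$ and $y\in\R^n$, and write
\[
R(w)=\tfrac12\|Xw-y\|^2,\qquad A=X^TX,\qquad g(w)=\nabla R(w)=Aw-X^Ty .
\]
Quotients, powers, and scalar functions of vectors act entrywise, and $\circ$ is the entrywise product. We set $\sign(0)=0$ and $0/0=0$. The methods we study~\cite{Adagrad,RMSProp,Adam} have the form
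\begin{equation}\label{eq:alg}
w_{k+1}=w_k-\alpha_k\,\frac{m_k}{\sqrt{v_k}},\qquad m_{-1}=v_{-1}=0,
\end{equation}
with $m_k$ and $v_k$ as in Table~\ref{tab:methods}. As in the analysis of~\cite{Wilson}, we use full gradients, add no constant $\epsilon$ to the denominator, and start at $w_0=0$ unless we say otherwise.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
 & AdaGrad & RMSProp & Adam\\ \hline
$m_k$ & $g(w_k)$ & $g(w_k)$ & $\beta_1m_{k-1}+(1-\beta_1)g(w_k)$\\
$v_k$ & $v_{k-1}+g(w_k)^2$ & $\beta_2v_{k-1}+(1-\beta_2)g(w_k)^2$ & $\beta_2v_{k-1}+(1-\beta_2)g(w_k)^2$
\end{tabular}
\caption{The three methods. We fix any $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$, which covers the usual defaults. RMSProp is the case $\beta_1=0$. Adam's bias correction multiplies $\alpha_k$ by a factor between two positive constants, and we absorb it into $\alpha_k$.}
\label{tab:methods}
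\end{table}

A \emph{schedule} is any sequence of positive numbers $\alpha_k$. A minimizer $w^\star$ of $R$ is \emph{reachable} if $w_k\to w^\star$ under some schedule. A \emph{run} is a finite initial segment of~\eqref{eq:alg}, and a \emph{continuation} of a run is a finite vector of further positive step sizes.

\subsection{Related Work}

Balles and Hennig~\cite{Balles} traced the lemma of~\cite{Wilson} to the sign of the gradient. Agarwal et al.~\cite{Agarwal} gave an example that favors AdaGrad over SGD, and found experimentally that schedules account for much of the difference between optimizers. Choi et al.~\cite{Choi} pointed out that Adam can imitate momentum SGD when $\epsilon$ is tuned as well. For the logistic loss and decaying steps, Zhang et al.~\cite{Zhang} proved that Adam maximizes the $\ell_\infty$ margin.

The closest results show that the limit can depend on the step size. Gunasekar et al.~\cite{Gunasekar} asked when implicit bias is independent of hyperparameters. They gave least-squares examples where it is not, for natural gradient and steepest descent, and reached the same conclusion for AdaGrad on monotone losses. Ghane et al.~\cite{Ghane} proved such dependence in a two-dimensional example with a nonlinear preconditioner, and observed it numerically for an Adam-like update. Gronich and Vardi~\cite{Gronich} showed that continuous-time Adam with slowly decaying steps has no nontrivial convex regularizer on deep linear networks with the exponential loss. They obtain open sets of limits on constructed data by varying the initialization. We fix the initialization and identify the whole set of reachable solutions, for the discrete algorithms and for every data set.

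Several of our tools are borrowed. The parameters of iterative methods have been studied as control inputs~\cite{Jordan,Mudrik}, and Jordan~\cite{Jordan} considers in particular the semigroup generated by Richardson steps, which appears in Lemma~\ref{lem:local}. Our subspace is computed by a variant of color refinement for matrices~\cite{Grohe}, with proportionality in place of equality. Lemma~\ref{lem:power} is a case of Boyd's power method~\cite{Boyd}. Lemma~\ref{lem:local} also uses a differentiation argument familiar from universal approximation~\cite{Leshno} and the nearest-point argument of Bony's invariance theorem~\cite{Bony}.

\section{The reach of a step-size schedule}

\subsection{Non-adaptive methods}

Gradient descent and its momentum variants keep their iterates in the row span of $X$. This span contains exactly one minimizer, so tuning cannot select any other. We look for the subspace that plays this role for adaptive methods.

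\subsection{Adaptive methods}

For a linear subspace $U\subseteq\R^d$, define
\[
T(U)=\{z\in\R^d:\ z_i=\sign(c)\,z_j\text{ whenever $c\in\R$ and $g_i=c\,g_j$ identically on $U$}\}.
\]
Thus $z_j=0$ if $g_j$ vanishes on $U$. The other coordinates fall into blocks on which the functions $g_j|_U$ are proportional. Each block contributes one basis vector of $T(U)$, equal to $\pm1$ on the block and zero elsewhere.

The map $T$ is monotone under inclusion. Hence the subspaces $W_0=\{0\}$, $W_{k+1}=T(W_k)$ increase, and after at most $d$ rounds they stabilize at a subspace $W$ satisfying
\begin{equation}\label{eq:least}
T(W)=W,\qquad\text{and}\qquad T(U)\subseteq U\ \Longrightarrow\ W\subseteq U .
\end{equation}
For rational data, $W$ can be computed in polynomial time. The first round gives the span $W_1$ of $s_0=\sign(X^Ty)$. If~\eqref{eq:cond} holds, then $g(\lambda s_0)=(\lambda c-1)X^Ty$, so the second round changes nothing and $W=W_1$.

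\begin{theorem}\label{thm:main}
For every $X$ and $y$, and for each of AdaGrad, RMSProp, and Adam, a minimizer of $R$ is reachable if and only if it lies in $W$.
\end{theorem}

\begin{proof}[Proof of necessity]
Suppose that $w_0,\dots,w_k\in W$. If $g_i=cg_j$ on $W$, then $m_{k,i}=c\,m_{k,j}$ and $v_{k,i}=c^2v_{k,j}$. Therefore $m_k/\sqrt{v_k}\in T(W)=W$, and $w_{k+1}\in W$.
\end{proof}

Sufficiency is proved in Section~\ref{sec:steer}. The argument above still applies if $\beta_1$ and $\beta_2$ vary with $k$, so tuning them as well reaches nothing new.

Wilson et al.\ remarked that adaptive methods find solutions of small $\ell_\infty$ norm on many instances. The next result shows that this is forced whenever only one solution is reachable.

\begin{proposition}\label{prop:inf}
Among the minimizers of $R$ of least $\ell_\infty$ norm, at least one lies in $W$.
\end{proposition}

\begin{proof}
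In each block of $W=T(W)$, pick an index $j_0$ and write $g_j=c_jg_{j_0}$ on $W$. Let $H$ be diagonal, with entries $|c_j|$ on the blocks and $1$ elsewhere. Then $H^{-1}g(w)\in W$ for all $w\in W$, so $H^{-1}X^Ty\in W$ and $H^{-1}AW\subseteq W$. The matrix $H^{-1}A$ is self-adjoint for $\langle\cdot,H\,\cdot\rangle$, so it commutes with the projection $P$ onto $W$ that is orthogonal for this inner product. If $Aw=X^Ty$, then
\[
H^{-1}APw=PH^{-1}X^Ty=H^{-1}X^Ty,
\]
so $Pw$ is also a minimizer. Since $P$ takes a signed weighted average on each block and sets the other coordinates to zero, $\|Pw\|_\infty\le\|w\|_\infty$.
\end{proof}

Let $2\le n\le d$. We say that $X$ is in \emph{general position} if it has rank $n$ and
\begin{equation}\label{eq:gp}
(As)_j\ne0,\qquad (As)_i(As')_j-(As)_j(As')_i\ne0
\end{equation}
for all $i\ne j$ and all linearly independent $s,s'\in\{0,\pm1\}^d$. Almost every $X$ qualifies, because both expressions are nonzero polynomials in $X$. Indeed, the first is $\langle Xe_j,Xs\rangle$, and the second factors as $\det(Xe_i,Xe_j)\det(Xs,Xs')$ when only two rows are kept.

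\begin{theorem}\label{thm:dichotomy}
Let $X$ be in general position and let $y$ be arbitrary. For each of the three methods:
\begin{enumerate}
\item[(i)] If~\eqref{eq:cond} holds, exactly one solution of $Xw=y$ is reachable.
\item[(ii)] If~\eqref{eq:cond} fails, every solution of $Xw=y$ is reachable.
\end{enumerate}
In case (ii), for RMSProp and Adam and any $\bar\alpha>0$, the schedule can be chosen so that
\begin{equation}\label{eq:small}
\sup_k\alpha_k\le\bar\alpha,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty .
\end{equation}
\end{theorem}

For a given $X$, case (i) occurs only when $y$ lies on one of finitely many lines.

\begin{proof}[Proof of (i) and (ii)]
By Proposition~\ref{prop:inf}, $W$ contains a solution. In case (i), $W=W_1$ contains at most one. In case (ii), $W_1$ is a line containing no solution, so $\dim W\ge2$ and $W$ contains independent $s,s'\in\{0,\pm1\}^d$. A relation $g_i=cg_j$ on $W$ with $i\ne j$, including one with $c=0$, would give $(As)_i=c(As)_j$ and $(As')_i=c(As')_j$. This contradicts~\eqref{eq:gp}. Hence $W=T(W)=\R^d$. Now apply Theorem~\ref{thm:main}.
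\end{proof}

The statement about small steps is proved in Section~\ref{sec:small}.

\subsection{Tuning can decide generalization}

In the example of~\cite{Wilson}, the first feature equals the label $y_i\in\{\pm1\}$ and the next two equal $1$. In addition, each positive point has one private feature and each negative point has $\ell=5$ private features. A private feature equals $1$ on its own point and $0$ on all others. Let us allow any $\ell\ge1$, and suppose that the class sizes satisfy $n_+>n_->0$.

At $w=\lambda s_0$, the residuals on the two classes are $r_+=4\lambda-1$ and $r_-=(1-\ell)\lambda+1$. They are proportional exactly when $\ell=5$. The gradient has four kinds of coordinates:
\[
n_+r_+-n_-r_-,\qquad n_+r_++n_-r_-,\qquad r_+,\qquad r_- .
\]
For $\ell\ne5$, no two of these are proportional. Then $W_2$ has four blocks: the label feature, the constant features, and the private features of each class. Residuals are still constant within classes on $W_2$, so $W=W_2$.

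The weights $a$ and $b$ on the first two blocks can now be chosen freely, because the private weights can always complete them to a solution. The prediction on a fresh point with label $y^{\rm test}$ is $a\,y^{\rm test}+2b$. By Theorem~\ref{thm:main}, each method has a schedule with test error $0$ (take $a=1$, $b=0$) and a schedule with test error $1$ (take $a=-1$, $b=0$). It also has a schedule that converges to the solution found by gradient descent, which lies in $W$ by symmetry. Thus $\ell=5$ is the only member of this family that tuning cannot repair.

\subsection{Nonlinear models}

For a model $f(w,x)$ and inputs $x_1,\dots,x_n$, put $F(w)=(f(w,x_i))_{i\le n}$, and run~\eqref{eq:alg} on the loss $\frac12\|F(w)-y\|^2$.

\begin{theorem}\label{thm:nonlinear}
Let $f$ be real analytic in $(w,x)$, and suppose that for some $w$ the $d$ functions $\partial f(w,\cdot)/\partial w_j$ are linearly independent. Let $2\le n<d$. The following holds for almost all inputs and, given these, almost all $y$.

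Let $\cM$ be a connected component of the set of solutions of $F(w)=y$ at which the columns of $DF$ are pairwise linearly independent. For every $\bar\alpha>0$, there is an open set $O\subseteq\R^d$ containing almost all of $\cM$ such that, from almost every $w_0\in O$, RMSProp and Adam can reach every point of $\cM$ with a schedule satisfying~\eqref{eq:small}.
\end{theorem}

Networks with one hidden layer of logistic units satisfy the hypothesis. Fukumizu~\cite{Fukumizu} proved that their Fisher information is positive definite whenever no hidden unit can be removed or merged with another, and this gives the required linear independence.

\section{Steering with the step size}\label{sec:steer}

The proof uses very small steps to wait while $m_k$ and $v_k$ adjust to the current gradient. A long wait turns the next step into a sign step. Long sign steps lead to a line along which the method behaves as it does under~\eqref{eq:cond}. A trip out and back along this line leaves a chosen amount of damping in $v_k$. Varying the damping then produces every direction in $W$.

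\subsection{Waiting}

In this subsection, $g$ may be any continuous map. Let $\Omega$ be the open set where no coordinate of $g$ vanishes. For an integer $q\ge1$, set $(\mu_q,\nu_q)=(\beta_1^q,\beta_2^q)$ for RMSProp and Adam, and $(\mu_q,\nu_q)=(0,2^{-q})$ for AdaGrad. In all cases,
\begin{equation}\label{eq:munu}
\nu_q\to0\qquad\text{and}\qquad\mu_q/\sqrt{\nu_q}\to0 .
\end{equation}
A \emph{move} with lengths $a>0$, $a'\ge0$ and delay $q$ takes $w\in\Omega$ through $w'$ to $w''$, where
\begin{equation}\label{eq:move}
w'=w-a\sign g(w),\qquad
w''=w'-a'\,\frac{\mu_q\,g(w)+(1-\mu_q)\,g(w')}{\sqrt{\nu_q\,g(w)^2+(1-\nu_q)\,g(w')^2}} .
\end{equation}
The entries of the last quotient are bounded in terms of $q$. A move with $a'=0$ is a \emph{sign step}.

A \emph{program} $\pi$ is a nonempty finite sequence of moves. It is defined at $w$ if each of its moves starts in $\Omega$. Its domain is open, and the points it visits, including its endpoint $\pi(w)$, depend continuously on $w$. We write $\delta\pi$ for the program with all lengths multiplied by $\delta$. We write $w\leadsto z$ if $z$ lies in the closure of the set of all endpoints $\pi(w)$. By continuity, this relation is transitive.

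\begin{lemma}\label{lem:sim}
Suppose that a run has arrived at $w$, that $\pi$ is defined at $w$, and that $\eta>0$. There is a nonempty open set of continuations that end within $\eta$ of $\pi(w)$ and stay within $\eta$ of the points visited by $\pi$. For RMSProp and Adam, their step sizes are within $\ell_1$ distance $\eta$ of the lengths of $\pi$, padded with zeros.
\end{lemma}

\begin{proof}
First allow steps of size zero, and consider one move. For RMSProp and Adam, take $K$ zero steps, a step of size $a$, then $q-1$ zero steps, and a step of size $a'$. As $K\to\infty$, the pair $(m,v)$ used in the step of size $a$ tends to $(g(w),g(w)^2)$. The iterates therefore tend to those in~\eqref{eq:move}.

For AdaGrad, take $K$ zero steps, a step of size $a\sqrt K$, then $(2^q-1)K$ zero steps, and a step of size $a'\sqrt{2^qK}$. At the first of the two steps, $v/K\to g(w)^2$. At the second, $v/(2^qK)\to\nu_qg(w)^2+(1-\nu_q)g(w')^2$. Again we obtain~\eqref{eq:move} in the limit.

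Longer programs follow by induction and continuity. Finally, $v>0$ from the first update at $w$ onward, so the iterates depend continuously on the finitely many step sizes. All nearby positive step sizes therefore work too.
\end{proof}

\subsection{Long sign steps}

We return to least squares. Call $s\in\{\pm1\}^d$ \emph{consistent} if $\sign(As)=s$. In that case the labels $Xs$ satisfy~\eqref{eq:cond}.

\begin{lemma}\label{lem:power}
From any $w\in\Omega$, some program leads to a point where $\sign g$ is consistent.
\end{lemma}

\begin{proof}
Let $s=\sign g(w)$. For large $a$, the gradient $g(w-as)=g(w)-aAs$ has sign $-s'$, where $s'_j=\sign(As)_j$ if this is nonzero and $s'_j=-s_j$ otherwise. We have
\begin{equation}\label{eq:power}
\|Xs'\|^2-\|Xs\|^2=\|X(s'-s)\|^2+2\bigl(\|As\|_1-\langle s,As\rangle\bigr).
\end{equation}
If $s'\ne s$, then $\langle s-s',g(w)\rangle>0$, so $X(s-s')\ne0$ and $\|Xs'\|>\|Xs\|$. After at most $2^d$ such steps we must have $s'=s$, which means that $s$ and $-s$ are consistent.
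\end{proof}

\subsection{Local control}

Fix a consistent $s$, and define
\begin{gather*}
h=As,\qquad t(z)=g(z)/h,\qquad C=\{z:t(z)>0\},\\
U(z)=\{u\in\R^d:\ s_iu_i=s_ju_j\text{ whenever }t_i(z)=t_j(z)\}.
\end{gather*}
Thus $C$ is the set where $\sign g=s$, and $t(z+\lambda s)=t(z)+\lambda\mathbf 1$. Distinct entries of $t$ stay distinct under small perturbations, so $U(z')\supseteq U(z)$ for $z'$ near $z$.

\begin{lemma}\label{lem:local}
For $w\in C$, let $Z=\{z:\ w\leadsto z+\lambda s\text{ for all }\lambda\in\R\}$. Then $Z$ is closed, contains $w$, and is invariant under $z\mapsto z-a\,s\circ t(z)$ for all $a>0$. Moreover, for every $z\in Z$, it contains a neighborhood of $z$ in $z+U(z)$.
\end{lemma}

\begin{proof}
By definition, $Z$ is closed and invariant under translation along $s$.

\emph{Step 1: moving along $s$.} Let $C^\pm$ be the open set where $t>0$ or $t<0$. From $z\in C^\pm$, a long sign step reverses the sign of every $t_j$, and a second sign step then leads to any prescribed point of $z+\R s$. Hence
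\begin{equation}\label{eq:line}
w\leadsto z\ \text{ and }\ z\in C^\pm\qquad\Longrightarrow\qquad z\in Z .
\end{equation}
The same argument gives $w\in Z$.

\emph{Step 2: damped steps.} Let $z\in Z$, $t=t(z)$, and $a,\tau>0$. Put $\lambda_q=\tau/\sqrt{\nu_q}$, so that $z+\lambda_qs\in C$ for large $q$. From this point, the move with lengths $\lambda_q,a$ and delay $q$ returns to $z$ and then ends at
\[
z-a\,s\circ\frac{t+\mu_q\lambda_q}{\sqrt{\nu_q(t+\lambda_q)^2+(1-\nu_q)t^2}} .
\]
Let $q\to\infty$ and use~\eqref{eq:munu}. With $\sigma(x)=x/\sqrt{1+x^2}$, we get
\begin{equation}\label{eq:damped}
w\leadsto z-a\,s\circ\sigma\bigl(t(z)/\tau\bigr).
\end{equation}
Replacing $a$ by $a\tau$ and letting $\tau\to\infty$ gives $w\leadsto z-a\,s\circ t(z)$. Apply this at $z+\lambda s$. The endpoint is $z-a\,s\circ t(z)+(1-a)\lambda s$, which lies in $C^\pm$ for large $\lambda$ if $a\ne1$. By~\eqref{eq:line}, $z-a\,s\circ t(z)\in Z$. The case $a=1$ follows by closedness.

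\emph{Step 3: reversing a linear step.} Let $p$ be a minimizer and $B=\operatorname{diag}(|h|)^{-1}A$. Then $s\circ t(z)=B(z-p)$, so $Z-p$ is invariant under $I-aB$ for all $a>0$. The matrix $B$ is diagonalizable with nonnegative eigenvalues. Let $\gamma_1,\dots,\gamma_r$ be the distinct positive ones, and for $a>0$ different from every $1/\gamma_i$ put
\[
\Lambda(a)=\bigl(2\log|1-a\gamma_i|\bigr)_{i\le r}.
\]
The direction of $\Lambda(a)$ tends to $-e_i$ as $a\to1/\gamma_i$, and to that of $\mathbf 1$ as $a\to\infty$. The convex cone generated by the vectors $\Lambda(a)$ is therefore dense in $\R^r$, and so equals $\R^r$.

Given a small $a>0$, write $-\Lambda(a)=\sum_jc_j\Lambda(a_j)$ with $c_j\ge0$. By Dirichlet's approximation theorem, there are integers $Q\ge1$ and $Q_j\ge0$ with all $|Qc_j-Q_j|$ as small as we like. Then $(I-aB)^{2Q}\prod_j(I-a_jB)^{2Q_j}$ is as close to $I$ as we like. Dropping one factor $I-aB$ shows that the closed set $Z-p$ is invariant under $(I-aB)^{-1}=I+aB+O(a^2)$.

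\emph{Step 4: normals to $Z$.} Suppose that $z$ is a nearest point of $Z$ to $z+\zeta$. We claim that $\zeta\perp U(z)$. Write $t=t(z)$. If $Z$ contains points $z+au+o(a)$ as $a\downarrow0$, then $\langle\zeta,u\rangle\le0$. This applies to $u=\pm s$ and, by Steps 2 and 3, to $u=\pm s\circ t$. It also applies to $u=-s\circ\sigma(x+t/\tau)$ for any real $x\ne0$ and all large $\tau$. To see this, use~\eqref{eq:damped} at $z+x\tau s\in C^\pm$ with $a$ small, and then~\eqref{eq:line}.

Let $M_k=\langle\zeta,s\circ t^k\rangle$. We have shown that $M_0=M_1=0$. If $k\ge2$ is the first index with $M_k\ne0$, then Taylor expansion as $\tau\to\infty$ gives
\[
0\le\langle\zeta,s\circ\sigma(x+t/\tau)\rangle=\frac{\sigma^{(k)}(x)\,M_k}{k!\,\tau^k}+O(\tau^{-k-1}).
\]
Thus $\sigma^{(k)}$ never changes sign. This is impossible, because $\sigma^{(k-1)}$ is not identically zero and tends to $0$ at both $\pm\infty$. Hence all $M_k$ vanish. The vectors $s\circ t^k$ span $U(z)$ by polynomial interpolation, which proves the claim.

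\emph{Step 5: a neighborhood.} Fix $z\in Z$, and choose $\rho>0$ with $U(z')\supseteq U(z)$ for $\|z'-z\|\le2\rho$. Let $u\in U(z)$ with $\|u\|\le\rho$, and put $\psi(a)=\dist(z+au,Z)^2$ for $a\in[0,1]$. A nearest point $z_a\in Z$ to $z+au$ lies within $2\rho$ of $z$, so $z+au-z_a\perp u$ by Step 4. Consequently,
\[
\psi(b)\le\|z+bu-z_a\|^2=\psi(a)+(b-a)^2\|u\|^2\qquad\text{for all }a,b\in[0,1].
\]
It follows that $\psi$ is constant. Since $\psi(0)=0$, we get $z+u\in Z$.
\end{proof}

\subsection{From local control to a prescribed limit}

Let $\cB$ be a closed ball of positive radius in a linear subspace $V$. Call $\cB$ \emph{steerable} if $\xi\leadsto\xi'$ for all $\xi,\xi'\in\cB$ in the problem with data $(X,0)$. It suffices that, in this problem,
\begin{equation}\label{eq:steerable}
\cB\subseteq C\qquad\text{and}\qquad V\subseteq U(z)\ \text{ for all }z\in\cB .
\end{equation}
Indeed, Lemma~\ref{lem:local} then makes $Z\cap\cB$ nonempty, closed, and open in $\cB$, for every starting point in $\cB$.

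\begin{lemma}\label{lem:hop}
Let $\cB\subseteq V$ be steerable, with center $\bar\xi$ and radius $\rho$. There are constants $\theta\in[\frac12,1)$ and $D$ with the following property. Let $\delta>0$ and $\theta\delta\le\delta'\le\delta$, and let $p,p'\in V$ be minimizers with $\|p'-p\|\le\delta\rho/2$. Any run that has arrived in $p+\delta\cB$ has a nonempty open set of continuations that end within $\delta'\rho$ of $p'+\delta'\bar\xi$ and stay within $D\delta$ of $p$. For RMSProp and Adam, their step sizes have sum between $\delta/D$ and $D\delta$.
\end{lemma}

We call such a continuation a \emph{hop}. A hop that ends in $V$ ends in $p'+\delta'\cB$.

\begin{proof}
By compactness of $\cB\times\cB$, there is a finite set of programs such that for all $\xi,\xi'\in\cB$, one of them satisfies $\|\pi(\xi)-\xi'\|<\rho/4$ in the problem $(X,0)$. Choose $\theta$ with $(1-\theta)\|\bar\xi\|\le\rho/2$. Then $p'+\delta'\bar\xi=p+\delta\xi'$ for some $\xi'\in\cB$. Since $g(p+\delta\xi)=\delta A\xi$, the program $\delta\pi$ takes $p+\delta\xi$ to $p+\delta\pi(\xi)$. Apply Lemma~\ref{lem:sim} with $\eta$ a small fixed multiple of $\delta$. The final error is below $\delta\rho/2\le\delta'\rho$. The constant $D$ exists because the set of programs is finite.
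\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
If $X^Ty=0$, then $W=\{0\}$ and the claim is clear. Assume otherwise. Let $\Phi$ be the finite family of affine functions
\[
g_j\qquad\text{and}\qquad (As)_j\,g_i-(As)_i\,g_j\qquad\bigl(i,j\le d,\ s\in\{0,\pm1\}^d\bigr).
\]
Call a run \emph{careful} if no member of $\Phi$ ever passes from a nonzero value to zero. This excludes only finitely many sizes at each step. Hence any nonempty open set of continuations of a careful run contains a careful one.

Choose a careful run from $0$ whose last point is a zero of as few members of $\Phi$ as possible. Let $\Phi_0$ be the set of these members, and let $N$ be their common zero set. They vanish at all earlier iterates too, so $0\in N$ and $N$ is a linear subspace. By minimality, exactly the members of $\Phi_0$ vanish at each point of each careful continuation.

Coordinates with $g_j\in\Phi_0$ thus stay at zero along these runs. Delete the corresponding columns of $X$, and regard vectors of the reduced problem as extended by zeros. By induction on the steps, a continuation of the reduced problem that is careful with respect to $\Phi$ produces the same iterates in the original problem. We apply the preceding lemmas to the reduced problem, for which the current point lies in $\Omega$.

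By Lemmas~\ref{lem:power} and~\ref{lem:sim}, we can continue carefully to a point $\bar w\in C$, for some consistent $s$. Every $z$ with $\bar w\leadsto z$ is a limit of careful iterates, and so lies in $N$. Lemma~\ref{lem:local} then gives $U:=U(\bar w)\subseteq N$.

If $t_i(\bar w)=t_j(\bar w)$, then $h_jg_i-h_ig_j\in\Phi_0$. Hence $g_i=(h_i/h_j)g_j$ on $U$, and this ratio has sign $s_is_j$. Likewise, $g_j=0$ on $U$ for each deleted coordinate. So every equation defining $U$ holds on $T(U)$. By~\eqref{eq:least}, $W\subseteq U$.

Now let $w^\star\in W$ be a minimizer. All iterates lie in $W$, so $\bar w-w^\star\in W$. Since $g(w^\star+\xi)=A\xi$, a small ball $\cB$ in $W$ centered at $\bar w-w^\star$ satisfies~\eqref{eq:steerable}. Make careful hops from $w^\star+\theta^k\cB$ to $w^\star+\theta^{k+1}\cB$ for $k=0,1,\dots$. During the $k$th hop, the iterates stay within $D\theta^k$ of $w^\star$. They therefore converge to $w^\star$.
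\end{proof}

\section{Steering with small steps}\label{sec:small}

To avoid large steps, we first approach the set of solutions and then travel along it by many small hops. This requires a global version of Lemma~\ref{lem:local}.

\begin{lemma}\label{lem:global}
Let $X$ be in general position, $y=0$, $s$ consistent, and $L=\ker X+\R s$. If $w\in C\setminus L$, then $w\leadsto z$ for every $z\in\R^d$.
\end{lemma}

\begin{proof}
The subspace $L$ is the set where all entries of $t$ are equal, and it has codimension $n-1$. Take $Z$ from Lemma~\ref{lem:local}, and let $z\in Z\setminus L$. Let $s'$ equal $s$ on one level set of $t(z)$ and zero elsewhere. Then $s'\in U(z')$ for all $z'$ in an open ball around $z$. By Lemma~\ref{lem:local}, any chord of this ball that is parallel to $s'$ and meets $Z$ lies in $Z$.

The vectors $s$ and $s'$ are independent, so the entries of $t(s')$ are distinct by~\eqref{eq:gp}. The same then holds for $t(z+as')=t(z)+a\,t(s')$ when $a>0$ is small. Thus $U(z+as')=\R^d$, and $z+as'$ is interior to $Z$. Sliding back along the chords shows that $z$ is interior to $Z$.

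Hence $Z\setminus L$ is nonempty, open, and closed in $\R^d\setminus L$. If $n\ge3$, the latter set is connected. If $n=2$, it consists of two half-spaces. In that case the matrix $B$ of Step 3 has kernel $\ker X$ and fixes $s$, so it acts on $\R^d/L$ by a positive number. For large $a$, the map $I-aB$ exchanges the half-spaces and sends $Z$ into itself. In both cases $Z=\R^d$.
\end{proof}

We now treat linear and nonlinear models together. Let $F:\R^d\to\R^n$ be real analytic, with $n\ge2$, and let $g(w)=DF(w)^T(F(w)-y)$. Write $X_p=DF(p)$ and $A_p=X_p^TX_p$. Let $\cM$ be a connected open subset of $\{F=y\}$ on which $X_p$ has rank $n$ and pairwise independent columns. Call $p\in\cM$ \emph{general} if $X_p$ is in general position, and assume that general points are dense in $\cM$.

As $\delta\downarrow0$ and $p'\to p$ in $\cM$,
\begin{equation}\label{eq:zoom}
\delta^{-1}g(p'+\delta\xi)\to A_p\xi\qquad\text{locally uniformly in }\xi .
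\end{equation}
Suppose that a program $\pi$ takes $\xi$ into an open set $G$ in the linear problem $(X_p,0)$. By~\eqref{eq:zoom}, $\delta\pi$ takes $p'+\delta\xi'$ into $p'+\delta G$ whenever $(\xi',p',\delta)$ is near $(\xi,p,0)$. Finitely many programs therefore serve any compact set of such $\xi$, uniformly for $p'$ near $p$ and small $\delta$. We refer to this as \emph{transfer}.

If $p$ is general and $s\in\{\pm1\}^d$, then $X_ps\ne0$. The map $(p',\lambda)\mapsto p'+\lambda s$ on $\cM\times\R$ is thus an immersion near $(p,0)$. Its local image $E_s$ is an analytic submanifold of codimension $n-1\ge1$. Let $E$ be the union of the $E_s$.

\begin{proposition}\label{prop:small}
Let $p\in\cM$ be general and $\bar\alpha>0$. There is an $r>0$ such that any run of RMSProp or Adam that has arrived at $w\in\Omega\setminus E$ with $\|w-p\|<r$ can be extended to converge to any prescribed $p^\star\in\cM$, using further steps that satisfy~\eqref{eq:small}.
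\end{proposition}

\begin{proof}
\emph{Local hops.} For each $b\in\cM$, choose a consistent $s$ for $X_b$, which exists by Lemma~\ref{lem:power}. No two rows of $A_b$ are proportional, so $C$ contains a $d$-dimensional ball $\cB_b$ on which the entries of $t$ are distinct. This ball is steerable by~\eqref{eq:steerable}.

By transfer, the proof of Lemma~\ref{lem:hop} applies to $F$ and $\cB_b$, with base points in a connected open neighborhood $V_b\subseteq\cM$ of $b$ and with scales $\delta\le\delta_b$. Take $\delta_b$ so small that these hops use steps below $\bar\alpha$. Shrink $V_b$ so that, for the Jacobian at every point of $V_b$, the vector $s$ is still consistent and $\cB_b\subseteq C\setminus L$. Finitely many hops can move the base point anywhere in $V_b$ and make the scale as small as desired.

\emph{Entering a ball.} Constants in this part depend only on $F$ and $p$. Let $s=\sign g(w)$. No entry of $A_ps$ vanishes. By~\eqref{eq:zoom}, there is a constant $\kappa$ such that any small sign step of length at least $\kappa\|w-p\|$ produces the gradient sign $-\sign(A_ps)$. By~\eqref{eq:power}, at most $2^d$ such steps, each of length $O(r)$, produce a consistent sign vector. We can choose the lengths to avoid $E$, since a segment that starts outside an analytic set meets it in a discrete set. Rename the resulting point $w$ and its gradient sign $s$.

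Let $p'+\lambda s$ be a nearest point of $E_s$ to $w$, and write
\[
w=p'+\lambda s+\delta u,\qquad\delta>0,\qquad\|u\|=1,\qquad u\perp\ker X_{p'}+\R s .
\]
Here $\|p'-p\|$, $|\lambda|$, and $\delta$ are all $O(r)$. Fix a large constant $\kappa'$. A sign step of length $O(r)$ reverses the gradient sign, and a second one leads to $p'+\delta(u+\kappa's)$. For small $r$, the vector $u+\kappa's$ lies in the fixed compact set
\[
\{u'+\kappa's:\ \|u'\|=1,\ \dist(u',L)\ge\tfrac12\}\subseteq C\setminus L,
\]
where $C$ and $L$ refer to $X_p$. Lemma~\ref{lem:global} and transfer give a further program, with lengths $O(\delta)$, that ends in the interior of $p'+\delta\cB_p$. For small $r$, we have $p'\in V_p$ and $\delta\le\delta_p$, and Lemma~\ref{lem:sim} realizes all these moves with steps below $\bar\alpha$.

\emph{Traveling.} If $V_b$ and $V_{b'}$ meet, their intersection contains a general point $p''$. For small $\delta$, Lemma~\ref{lem:global}, transfer, and Lemma~\ref{lem:sim} take a run from $p''+\delta\cB_b$ into $p''+\delta\cB_{b'}$ with steps $O(\delta)$. Since $\cM$ is connected, a finite chain of overlapping neighborhoods joins $V_p$ to $V_{p^\star}$. We can therefore bring the run into $p^\star+\delta\cB_{p^\star}$, for some $\delta\le\delta_{p^\star}$, with steps below $\bar\alpha$.

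\emph{Converging.} Let $\delta_k=\theta^k\delta$. At scale $\delta_k$, make $\lceil1/\delta_k\rceil$ hops that keep the scale, and then one hop to scale $\delta_{k+1}$, all with base point $p^\star$. The iterates converge to $p^\star$. The steps at scale $\delta_k$ have sum at least $1/D$, and their squares have sum at most $(2+1/\delta_k)D^2\delta_k^2$. This gives~\eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:dichotomy}]
Take $F(w)=Xw$ and $\cM=\{Xw=y\}$. Every point of $\cM$ is general, and $r$ does not depend on $p$. We may take $E_s=\{w:Xw-y\in\R Xs\}$, so the complement of $\Omega\setminus E$ is a finite union of affine subspaces.

The first step is along $s_0$. The line $\R s_0$ lies in no $E_s$, because $Xs_0$ and $y$ are independent when~\eqref{eq:cond} fails. It lies in no hyperplane $\{g_j=0\}$, because $(As_0)_j\ne0$. So a small first step enters $\Omega\setminus E$, and we remain there by avoiding finitely many sizes at each later step.

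A sign step of length $a=\min\{\bar\alpha/2,\ \|g\|_1/(d\|A\|)\}$ lowers $R$ by at least $a\|g\|_1/2$. By Lemma~\ref{lem:sim}, we can achieve half of this decrease with steps below $\bar\alpha$. Since $R\ge0$, repetition makes $\|g\|_1$ as small as we like. The run then lies within $r$ of $\cM$, and Proposition~\ref{prop:small} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
For $X=DF(w)$, the expressions in~\eqref{eq:gp} and $\det(XX^T)$ are analytic in $(w,x_1,\dots,x_n)$. We check that none vanishes identically. Fix $w$ as in the hypothesis, and let $f_u(x)$ be the derivative of $f$ with respect to $w$ in direction $u$. The gradients $\nabla_wf(w,x)$ span $\R^d$ as $x$ varies, so some inputs give rank $n$. If all inputs equal $x$, then $(As)_j=nf_{e_j}(x)f_s(x)$. If $n-1$ inputs equal $x$ and the last equals $x'$, then the second expression in~\eqref{eq:gp} is
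\[
(n-1)\,\Delta(e_i,e_j)\,\Delta(s,s'),\qquad\text{where }\Delta(u,u')=f_u(x)f_{u'}(x')-f_{u'}(x)f_u(x').
\]
By linear independence, both are products of nonzero analytic functions.

For almost all inputs, $DF(w)$ is therefore in general position outside a null set of $w$. By Sard's theorem and the coarea formula, almost every $y$ is a regular value whose preimage meets this null set in a set of zero $(d-n)$-dimensional measure. So $\cM$ satisfies the assumptions of this section, and almost all of its points are general. Around each general point, Proposition~\ref{prop:small} supplies a ball in which $\Omega\setminus E$ has full measure. Let $O$ be the union of these balls, and note that countably many of them cover it.
\end{proof}

\section{Conclusion}

On least squares, the only property of the solution found by AdaGrad, RMSProp, or Adam that holds for every schedule is a pattern of tied weights, in which some weights may be fixed at zero. The example of Wilson et al.\ ties all the weights, while generic data tie none. Any stronger statement about implicit bias must use an assumption on the schedule. For RMSProp and Adam, it is not enough to assume that the steps are small and satisfy the Robbins--Monro conditions.

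Our schedules are not a recipe for training. They depend on the data and the target, they are far from monotone, and we give no bound on the time they take. We also leave open the reachable set for a fixed $\epsilon>0$, for AdaGrad with bounded steps, and for nonincreasing schedules. The last case covers the decay schemes tuned in~\cite{Wilson}, and would require a substitute for our use of waiting.

\end{document}
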